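\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist{nosep}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\bN}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\id}{\mathbf 1}
\newcommand{\rM}{\mathrm M}
\newcommand{\LDU}{\mathrm{LDU}}
\newcommand{\LDK}{\mathrm{LDK}}
\newcommand{\LDS}{\mathrm{LDS}}
\newcommand{\unk}{\mathrm{unknown}}
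\newcommand{\kn}{\mathrm{known}}
\newcommand{\st}{\mathrm{set}}

\title{Learning with Multiple Correct Answers -\\
One Short Proof for Three Feedback Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit online learning when each instance has several correct labels.
Pour, Mansouri, and Ben-David characterize the optimal realizable mistake
bound under three feedback models by designing and analyzing an optimal
algorithm for each. We give one short proof for all three. The existence of a
shattered tree is a sentence with alternating quantifiers, and its negation
asserts the existence of a good learner. The proof also shows that the
formula they state for mistake-unknown feedback needs a correction at finite
horizons; we give a counterexample and the exact value. We then give short,
self-contained proofs of their linear, sublinear, and constant regret bounds.
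\end{abstract}

\section{Introduction}

A question put to a language model usually has many good answers, and the
model needs to find only one of them. In the online version of this task, a
learner receives instances one at a time and is charged whenever its answer
falls outside the set of correct labels. Pour, Mansouri, and
Ben-David~\cite{PMB} compare three things the learner might be told after it
answers:
\begin{itemize}
\item one correct label (\emph{mistake-unknown feedback});
\item one correct label, and whether its own answer was correct
      (\emph{mistake-known feedback}); or
\item all the correct labels (\emph{set-valued feedback}).
\end{itemize}
Their main theorem expresses the optimal deterministic mistake bounds of a
hypothesis class through three tree dimensions, $\LDU$, $\LDK$, and $\LDS$.

Their proof builds three versions of Littlestone's Standard Optimal Algorithm
(SOA) and follows the dimension of the version space along a run of each. The
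first version requires extending the dimension to classes whose hypotheses
carry mistake offsets. The other two require a characterization of the classes
of dimension zero, which is proved through a pruning lemma. We show that all
of these devices can be dropped.

\paragraph{Our Contributions.}
\begin{itemize}[leftmargin=*]
\item \textbf{Realizable online learning.} We prove the characterization
(Theorem~\ref{thm:main}) in two steps. First, under any feedback, negating the
sentence ``there is a shattered tree'' produces a learner. Second, a learner
that sees its mistakes may forget its correct rounds. \emph{The proof has no
version spaces, offsets, or potential functions, and it never takes the
dimension of a subclass.} It invokes no outside result.

\item \textbf{Agnostic online learning.} We prove the three regret rates
of~\cite{PMB} without the SOAs (Section~\ref{sec:agnostic}). For constant
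regret we use a different and simpler argument, which weakens the assumption
and improves the bound from $\log_2|\cH|$ to $\ln|\cH|$. For the linear and
sublinear rates we shorten the original arguments.
\end{itemize}

\begin{remark}
The mistake-known and set-valued formulas are proved exactly as stated
in~\cite{PMB}. The mistake-unknown value over $T$ rounds is stated there to be
$\min(\LDU(\cH),T)$, and this is false in general (Example~\ref{ex:counter}).
We prove that it is always an upper bound, that it is exact for all large $T$
when $\LDU(\cH)$ is finite, and that the mistakes are unbounded otherwise. We
also give the exact value for every $T$ and identify the classes for which the
stated formula holds at all horizons.
\end{remark}

\subsection{Related Works}

Mistake trees and the SOA are due to Littlestone~\cite{Lit}, and updating only
after a mistake is the classical ``conservative'' device from the same line of
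work. Raman, Subedi, and Tewari~\cite{RST} adapt the SOA to set-valued
feedback. Joshi et al.~\cite{Joshi} treat mistake-unknown feedback for finite
classes.

Shao, Fang, Lin, and Tao~\cite{Shao} study mistake-unknown feedback for targets
of the form $x\mapsto\{f(x):f\in F\}$. They characterize the optimal number of
mistakes by a dimension that depends on the horizon, and our $\LDU_T$ is their
parameter written for a general multi-label class. They also record the value
of the game as alternating suprema and infima. Their upper bound, however, goes
through an auxiliary prefix dimension and an SOA-type rule, which we do not
need.

The closest precedent for our method is the work of Bousquet, Hanneke, Moran,
van Handel, and Yehudayoff~\cite{BHMHY}. For binary classes with no
\emph{infinite} Littlestone tree, they obtain a strategy from Gale--Stewart
determinacy and run it conservatively. We apply this plan to games of finite
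length, where determinacy goes back to Zermelo~\cite{Zer} and its proof by
negating quantifiers is folklore. What we add is the observation that, once the
target hypothesis is quantified last, this alone gives the exact bounds in all
three models, even when mistakes are hidden.

Two later works address neighboring questions. Hanneke et al.~\cite{HMPSW} study
PAC learning with multiple correct answers, and Ashkezari and
Ben-David~\cite{AB} determine the optimal regret for single-label classes.

\section{Learning Setup}\label{sec:setup}

Fix a nonempty domain $\cX$, a finite nonempty label set $\cY$, and a nonempty
class $\cH$ of functions $h:\cX\to2^{\cY}$. A \emph{round} is a triple
$(x,\hat y,z)\in\cX\times\cY\times\cZ$ consisting of an instance, a prediction,
and feedback. A hypothesis $h$ \emph{explains} the round if $z$ is legal
feedback when the correct set is $h(x)$:
\begin{itemize}
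\item \textbf{(Mistake-unknown).} $\cZ=\cY$, and $z\in h(x)$.
\item \textbf{(Mistake-known).} $\cZ=\cY\times\{0,1\}$, and
      $z=(y,\id[\hat y\notin h(x)])$ for some $y\in h(x)$.
\item \textbf{(Set-valued).} $\cZ=2^{\cY}$, and $z=h(x)$.
\end{itemize}
A \emph{transcript} is a finite sequence of rounds
$\tau=(x_t,\hat y_t,z_t)_{t\le n}$, and $\tau_{<t}$ denotes its first $t-1$
rounds. A deterministic \emph{learner} $\cA$ maps a transcript and an instance
to a label. We call $\tau$ a \emph{run} of $\cA$ if
$\hat y_t=\cA(\tau_{<t},x_t)$ for every $t$.

\begin{definition}[Mistake Bound]\label{def:mistake}
A transcript is \emph{$d$-bad} if some $h\in\cH$ explains all its rounds and
satisfies $\hat y_t\notin h(x_t)$ in at least $d$ of them. For $T\ge1$, let
$\rM_{\cA}(T)$ be the largest $d$ such that $\cA$ has a $d$-bad run of length
$T$, or $0$ if there is none. Let $\rM(T)=\min_{\cA}\rM_{\cA}(T)$. A
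superscript indicates the feedback model.
\end{definition}

These are the mistake bounds of~\cite{PMB}. There the learner is not handed its
past predictions, and the instances and demonstrated labels are fixed in
advance. Neither point matters for a deterministic learner. It can recompute
its predictions, and a run explained by $h$ is reproduced by fixing the target
$h$ together with the instances and labels of that run.

\section{Combinatorial Parameters}\label{sec:dims}

A \emph{tree} is a rooted tree of finite depth in which every internal node
carries an instance $x\in\cX$ and has one outgoing edge for each
$\hat y\in\cY$, and every edge carries feedback $z\in\cZ$. Each root-to-leaf
path thus spells a transcript, which we call a \emph{branch}. The tree is
\emph{complete} if all its branches have the same length. It is
\emph{$d$-shattered} if all its branches are $d$-bad.

\begin{definition}[Multi-Label Littlestone Dimensions \cite{PMB}]
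Under set-valued feedback, $\LDS(\cH)$ is the supremum of the $d$ for which
some complete tree of depth $d$ is $d$-shattered. The same definition under
mistake-known feedback gives $\LDK(\cH)$. Under mistake-unknown feedback,
$\LDU(\cH)$ is the supremum of the $d$ for which some tree, of any depth, is
$d$-shattered.
\end{definition}

Only the notation differs from~\cite{PMB}. There the feedback on an edge is
written at its lower endpoint, and the mistake bits are omitted, since in a
$d$-shattered tree of depth $d$ they all equal $1$.

Let $\LDU_T(\cH)$ be defined like $\LDU(\cH)$, but using only trees of depth at
most $T$. By definition, $\LDU_T(\cH)$ is at most $T$, is nondecreasing in $T$,
and has supremum $\LDU(\cH)$.

\section{A Short Proof of the Realizable Characterization}\label{sec:real}

\begin{theorem}\label{thm:main}
Every multi-label class $\cH$ and every $T\ge1$ satisfy
\[
\rM^{\unk}(T)=\LDU_T(\cH),\qquad
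\rM^{\kn}(T)=\min(\LDK(\cH),T),\qquad
\rM^{\st}(T)=\min(\LDS(\cH),T).
\]
In particular, $\rM^{\unk}(T)\le\min(\LDU(\cH),T)$ and
$\sup_T\rM^{\unk}(T)=\LDU(\cH)$. If $\LDU(\cH)$ is finite, then
$\rM^{\unk}(T)=\LDU(\cH)$ once $T$ reaches the depth of some
$\LDU(\cH)$-shattered tree.
\end{theorem}

\begin{proof}
Fix $d\ge1$.

\medskip\noindent\textbf{Step 1: a tree or a learner.}
We claim that, in each of the three models,
\begin{equation}\label{eq:claim}
\rM(T)\ge d\iff\text{some tree of depth at most $T$ is $d$-shattered.}
\end{equation}
Given such a tree, let any learner walk down from the root, its predictions
selecting the edges. The resulting branch is a $d$-bad run, witnessed by some
$h$. If it has fewer than $T$ rounds, extend it by repeating its last instance
with feedback explained by $h$. Hence $\rM(T)\ge d$.

Now suppose there is no such tree. With $x_t,\hat y_t,z_t$ ranging over
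$\cX,\cY,\cZ$, consider the sentence
\begin{equation}\label{eq:tree}
\exists x_1\,\forall\hat y_1\,\exists z_1\ \cdots\
\exists x_T\,\forall\hat y_T\,\exists z_T:\quad
(x_t,\hat y_t,z_t)_{t\le T}\text{ is $d$-bad.}
\end{equation}
If it were true, choosing witnesses from left to right would give $x_t$ as a
function of $\hat y_1,\dots,\hat y_{t-1}$ and $z_t$ as a function of
$\hat y_1,\dots,\hat y_t$. These would be the node and edge labels of a
$d$-shattered complete tree of depth $T$. So the negation of~\eqref{eq:tree}
holds:
\begin{equation}\label{eq:learner}
\forall x_1\,\exists\hat y_1\,\forall z_1\ \cdots\
\forall x_T\,\exists\hat y_T\,\forall z_T:\quad
(x_t,\hat y_t,z_t)_{t\le T}\text{ is not $d$-bad.}
\end{equation}
Choosing witnesses from left to right now gives $\hat y_t$ as a function of the
earlier rounds and $x_t$. This is a learner (extend it arbitrarily to all other
inputs), and it has no $d$-bad run of length $T$. Hence $\rM(T)<d$. This
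proves~\eqref{eq:claim}, and with it $\rM^{\unk}(T)=\LDU_T(\cH)$.

\medskip\noindent\textbf{Step 2: forgetting correct rounds.}
Consider mistake-known or set-valued feedback, and let $D$ be the corresponding
dimension. If $d\le\min(D,T)$, take a complete $d'$-shattered tree of depth
$d'\ge d$. Its top $d$ levels are $d$-shattered, so $\rM(T)\ge d$
by~\eqref{eq:claim}. Since $\rM(T)\le T$, it remains to prove $\rM(T)\le D$ for
finite $D$.

A $(D+1)$-shattered tree of depth at most $D+1$ would be complete of depth
$D+1$, so none exists. By~\eqref{eq:claim}, some learner $\cB$ has no
$(D+1)$-bad run of length $D+1$. Keep a transcript $\mu$, initially empty. In
round $t$, predict $\cB(\mu,x_t)$, and append the round to $\mu$ exactly when
the prediction was wrong, which both kinds of feedback reveal. Then $\mu$ is
always a run of $\cB$ that is explained by the target and consists entirely of
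mistakes. Its length therefore never reaches $D+1$, and its length is the
number of mistakes made.
\end{proof}

The hypothesis $h$ is quantified only inside the words ``$d$-bad'', after all
the moves have been made. This is why Step~1 does not need to track which
hypotheses survive or how many mistakes each would charge.

\begin{remark}[The horizon need not be known]
The learner of Step~2 does not use $T$. Under mistake-unknown feedback with
$\LDU(\cH)<\infty$, one learner also attains the bound $\LDU(\cH)$ at all
horizons. Indeed, the learners form a product of copies of the finite set
$\cY$, which is compact. The sets
$\{\cA:\rM_{\cA}(T)\le\LDU(\cH)\}$ are nonempty by Theorem~\ref{thm:main}. They
decrease with $T$ because bad runs can be extended, and they are closed because
each run involves finitely many values of $\cA$. So they have a common element.
\end{remark}

\subsection{The Role of the Horizon Under Mistake-Unknown Feedback}

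Step~2 is not available to a learner that cannot see its mistakes. The
adversary may then need more than $d$ rounds to force $d$ mistakes, so $\LDU_T(\cH)$ cannot be
replaced by $\min(\LDU(\cH),T)$. The lower-bound argument in~\cite{PMB} stops
after $\LDU(\cH)$ rounds, when it need not have reached a leaf.

\begin{example}\label{ex:counter}
Let $\cX=\bN$ and $\cY=\{0,1\}$. Let $\cH$ consist of all $h$ for which some
label belongs to $h(x)$ for every $x$. A learner that alternates between $0$
and $1$ makes at most $\lceil T/2\rceil$ mistakes. Conversely, present $x_t=t$
and reveal $y_t=1-\hat y_t$. Some label $b$ is revealed at least
$\lceil T/2\rceil$ times. The hypothesis with $h(t)=\{b,y_t\}$ for $t\le T$,
and $h(t)=\{b\}$ elsewhere, explains the run and makes each of those rounds a
mistake. Thus $\rM^{\unk}(T)=\lceil T/2\rceil$. It follows that
$\LDU(\cH)=\infty$ and $\min(\LDU(\cH),T)=T$. Restricting to three instances
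gives a finite counterexample, with $\LDU\ge2$ and $\rM^{\unk}(2)=1$.
\end{example}

\begin{corollary}
The equality $\rM^{\unk}(T)=\min(\LDU(\cH),T)$ holds for all $T$ if and only if
$\LDU(\cH)=\LDK(\cH)$.
\end{corollary}

\begin{proof}
Adding or erasing the bit $1$ on every edge identifies the $T$-shattered trees
of depth $T$ in the two models. So $\LDK(\cH)\le\LDU(\cH)$, and
$\rM^{\unk}(T)=T$ exactly when $T\le\LDK(\cH)$. If the dimensions differ, the
equality fails at $T=\LDK(\cH)+1$. If they agree, it holds for
$T\le\LDU(\cH)$. It then holds for larger $T$ because $\rM^{\unk}$ is
nondecreasing and at most $\LDU(\cH)$.
\end{proof}

\section{Agnostic Online Learning}\label{sec:agnostic}

The proof of the main theorem is complete. This section shows that the regret
bounds of~\cite{PMB} do not need the SOAs either. The adversary now fixes
arbitrary instances $x_t$ and correct sets $S_t$, together with labels
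$y_t\in S_t$ in the two models that reveal a label. The learner may randomize.
Put $k(h)=|\{t\le T:h(x_t)\ne S_t\}|$. The \emph{regret} of a learner is the
supremum, over these sequences, of
\[
\E\sum_{t=1}^T\id[\hat y_t\notin S_t]\;-\;\min_{h\in\cH}k(h).
\]

\subsection{Linear Regret Under Mistake-Unknown Feedback}

Let $\cH_3=\{h_1,h_2,h_3\}$ be the class on a single instance $x$, with
$\cY=\{1,2,3\}$ and $h_b(x)=\cY\setminus\{b\}$. Any first prediction can be
wrong, and repeating a revealed label is always right in the realizable case.
So all three dimensions equal $1$ by Theorem~\ref{thm:main}. We use the
adversary of~\cite{PMB}, but draw its special label at random.

\begin{theorem}
Under mistake-unknown feedback, every learner has regret at least $T/9$ on
$\cH_3$.
\end{theorem}

\begin{proof}
Draw $b,y_1,\dots,y_T$ independently and uniformly from $\cY$. Let $S_t=\{b\}$
if $y_t=b$, and $S_t=h_b(x)$ otherwise. Then $\E\,k(h_b)=T/3$. The prediction
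$\hat y_t$ is independent of $(b,y_t)$. It is wrong for four of the nine values
of this pair: two with $b=y_t\ne\hat y_t$, and two with $b=\hat y_t\ne y_t$.
The regret is therefore at least $4T/9-T/3=T/9$.
\end{proof}

\subsection{Sublinear Regret When Mistakes Are Visible}

As in~\cite{PMB}, we use the experts of Hanneke et al.~\cite{HMRST}, which
descend from~\cite{BPS}. The learner $\cB$ of Step~2 takes the place of the
SOAs. The remaining calculation is the standard analysis of exponential weights
and of EXP4~\cite{ACFS}, in its loss form~\cite{BC}.

\begin{theorem}
Let $(D,\kappa)=(\LDK(\cH),|\cY|)$ under mistake-known feedback, and
$(D,\kappa)=(\LDS(\cH),1)$ under set-valued feedback. If $D\le T$, some learner
has regret at most
$D+\sqrt{2\kappa DT\ln(T+1)}=O\bigl(\sqrt{\kappa DT\log T}\bigr)$.
\end{theorem}

\begin{proof}
Take one expert for each $I\subseteq\{1,\dots,T\}$ with $|I|\le D$. There are
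at most $(T+1)^D$ of them. Expert $I$ keeps a transcript $\mu$, initially
empty, and advises $a_t(I)=\cB(\mu,x_t)$. If $t\in I$, it appends
$(x_t,a_t(I),z)$ to $\mu$, where $z=(y_t,1)$ or $z=S_t$ according to the model.
Its advice does not depend on the learner's random choices.

Given $h\in\cH$, build a set $I_h$ in order of time, including $t$ exactly when
$h(x_t)=S_t$ and the current advice is wrong. The stored transcript is a run of
$\cB$ that is explained by $h$ and consists of mistakes. So $|I_h|\le D$, and
expert $I_h$ errs at most $D+k(h)$ times.

If $D=0$, follow the only expert. Otherwise, follow expert $I$ in round $t$
with probability $q_t(I)=\exp(-\eta\sum_{s<t}c_s(I))/W_t$, where $W_t$
normalizes. Write $p_t$ for the resulting distribution of $\hat y_t$, and set
\[
c_t(I)=\frac{\id[a_t(I)=\hat y_t\notin S_t]}{p_t(\hat y_t)}
\quad\text{(mistake-known)},\qquad
c_t(I)=\id[a_t(I)\notin S_t]\quad\text{(set-valued)}.
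\]
Given the past, $c_t(I)$ has mean $\id[a_t(I)\notin S_t]$. The sum
$\sum_Iq_t(I)c_t(I)^2$ is at most $1/p_t(\hat y_t)$ in the first case and at
most $1$ in the second, so its mean is at most $\kappa$. Since
$e^{-u}\le1-u+u^2/2$ for $u\ge0$, and $\ln v\le v-1$,
\[
-\eta\sum_tc_t(I_h)-D\ln(T+1)\;\le\;\ln\frac{W_{T+1}}{W_1}\;\le\;
\sum_t\sum_Iq_t(I)\Bigl(-\eta\,c_t(I)+\frac{\eta^2}{2}c_t(I)^2\Bigr).
\]
Taking expectations bounds the expected number of mistakes by
$D+k(h)+D\ln(T+1)/\eta+\eta\kappa T/2$. Choose
$\eta=\sqrt{2D\ln(T+1)/(\kappa T)}$.
\end{proof}

\subsection{Constant Regret Under Set-Valued Feedback}

The algorithm in~\cite{PMB} doubles or halves weights according to the outcome
of its own random prediction, and its analysis controls their expected sum.
Ordinary randomized weighted majority~\cite{LW}, whose weights are
deterministic, is enough.

\begin{theorem}\label{thm:const}
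Let $\cH$ be finite, with $|h(x)\cap h'(x)|\ge|h(x)|/2>0$ for all
$h,h'\in\cH$ and $x\in\cX$. Under set-valued feedback, some learner has regret
at most $\ln|\cH|$.
\end{theorem}

\begin{proof}
In round $t$, give $h$ the weight $\exp(-|\{s<t:h(x_s)\ne S_s\}|)$, and let
$W_t$ be the total weight. Draw $h$ in proportion to its weight, and predict a
uniform element of $h(x_t)$. Let $\ell_t$ be the probability of a mistake, and
$\varepsilon_t$ the probability that $h(x_t)\ne S_t$. Then
$W_{t+1}/W_t=1-(1-1/e)\varepsilon_t$.

If $\varepsilon_t=1$, this ratio is $1/e\le e^{-\ell_t}$. Otherwise
$S_t=h'(x_t)$ for some $h'\in\cH$, so the assumption gives
$\ell_t\le\varepsilon_t/2$, and the ratio is at most
$1-\varepsilon_t/2\le e^{-\ell_t}$. Hence
$e^{-k(h)}\le W_{T+1}\le|\cH|\exp(-\sum_t\ell_t)$ for every $h\in\cH$. Take
logarithms.
\end{proof}

The assumption in~\cite{PMB} is that $2|h'(x)\setminus h(x)|\le|h(x)|$ for all
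$h,h',x$. The sets are implicitly nonempty there too, since
$S_t=h(x_t)=\emptyset$ in every round would force regret $T$. That assumption
implies ours. Let $i,u,v$ be the sizes of $h(x)\cap h'(x)$,
$h(x)\setminus h'(x)$, and $h'(x)\setminus h(x)$. Then $2u\le i+v$ and
$2v\le i+u$, which give $u\le i$. In particular, Theorem~\ref{thm:const}
bounds the set-valued regret of $\cH_3$ by $\ln3$.

\section{Conclusion}

Shattered trees and optimal learners are the witnesses of one sentence and of
its negation. This gives the optimal mistake bound at every horizon under all
three kinds of feedback. The models differ at a single point: a learner that
sees its mistakes can discard its other rounds, so that one number determines
its bound at every horizon. Like the SOAs they replace, the learners obtained
this way come with no guarantee of computational efficiency.

\end{document}
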